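# The KL parameter of the power flow residual: application to the modified projected Gauss-Newton method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence rate of the modified projected Gauss-Newton method of Nabou, Toma and Necoara depends on a Kurdyka-Łojasiewicz (KL) parameter, which has not been computed for the power flow problem to which they apply it. We study this parameter on radial networks. It equals $\nu/(\nu-1)$, where $\nu$ is the growth order of the residual at the solution. We prove that the largest growth order on $N$ buses lies between $2^{\lceil N/2\rceil}-1$ and $2^{N-1}$. The lower bound needs no shunts and holds within any band of voltage magnitudes. For a feeder with fixed substation voltage, $b$ branch points and one-bus laterals, the worst case is exactly $2^b$, whatever the line impedances. These orders give the exact worst-case local rates of the method. In contrast, at the high-voltage solution of a feeder that only supplies loads, the method converges quadratically, even at the point of voltage collapse.

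## I. INTRODUCTION

Power flow analysis asks for the bus voltages that produce given power injections. In [1], it is written as a constrained least-squares problem:
$$\min_{x\in\mathbf C}\|F(x)\|,\qquad F(x)=\operatorname{diag}(vv^HY^H)-s. \tag{1}$$
Here $Y$ is the admittance matrix, $s$ contains the injections at all $N$ buses, $x=(u,\theta)$ collects the magnitudes and angles of the voltages $v$, and $\mathbf C$ is a box. The problem is solved there by a modified projected Gauss-Newton (MPG-N) method, which extends a scheme of Nesterov [2]. Under the KL property with parameter $q<2$, the residual is shown to decrease as $\mathcal O(k^{-q/(2-q)})$. For power flow, [1] suggests that the KL property may hold, but gives no value of $q$.

Since $F$ is analytic, some $q$ exists. At an isolated solution $x^*$, the best one is $\nu/(\nu-1)$, where $\nu$ is the smallest exponent in the local error bound
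$$\|F(x)\|\ge c\|x-x^*\|^{\nu}.$$
General estimates of such exponents are given in [3]–[5]. For example, [3] yields $2\nu\le3^{2N-1}+1$ at an isolated interior solution. Sharp exponents have recently been found for matrix factorization [6], [7], where the corresponding order grows linearly with the depth. The power systems literature has counted solutions [8], [9], studied the generic singularity, a saddle-node of order two [10], and proved hardness of feasibility on trees [11]. The convergence analysis in [12] assumes a Polyak-Łojasiewicz inequality. We know of no earlier power flow solutions whose order $\nu$ grows with the network.

This leads to the following question: *how degenerate can a power flow solution be, and which feature of the network is responsible?* General quadratic systems reach exponential order by repeated squaring, $x_{i+1}=x_i^2$ (see [4]). A network cannot simply copy this example. A line can square a voltage deviation, but the power through it then changes at first order, and this change must be absorbed elsewhere. We show that a single extra bus can absorb it exactly. For radial networks we obtain the following results.

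- Every solution with positive losses is isolated, and $\nu\le2^{N-1}$ (Theorem 2).
- If a path from the substation meets $b$ branch points, then for any line impedances there are passive shunts and a solution with $\nu\ge2^b$. This is optimal when the substation voltage is fixed and the laterals are single buses (Theorem 3).
- Without shunts, and within any band of magnitudes, there is a network on $2b+1$ buses with $\nu=2^{b+1}-1$ (Theorem 4).
- At the high-voltage solution of a feeder that only supplies loads, $\nu=1$ up to and including voltage collapse (Theorem 5).

*Content.* Section II fixes the notation. Section III relates $\nu$ to the KL parameter and to the rate of MPG-N. Section IV proves the results on power flow and ends with a numerical example.

## II. NOTATIONS AND PRELIMINARIES

Norms are Euclidean, and $\mathbb C^N$ is identified with $\mathbb R^{2N}$. The letter $c$ denotes positive constants that may change from line to line. We write $a\asymp a'$ if $a=\mathcal O(a')$ and $a'=\mathcal O(a)$. Let $f=\|F\|+I_{\mathbf C}$, where $I_{\mathbf C}$ is the indicator function, and let $S_f(x)=\operatorname{dist}(0,\partial f(x))$. Where $F(x)\ne0$, the subdifferential $\partial f(x)$ is the gradient of $\|F\|$ plus the normal cone of $\mathbf C$.

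**Assumption 1.** The map $F$ is real analytic, $\mathbf C$ is a compact box with more than one point, and $x^*$ is an isolated zero of $F$ in $\mathbf C$.

We use two facts about globally subanalytic sets and functions [13]. Every point in the closure of such a set is the endpoint of an analytic arc in the set. Every positive function of this class on $(0,r_0)$ is asymptotic at $0$ to a multiple of a rational power.

**Definition 1.** The *growth order* at $x^*$ is the rational number $\nu\ge1$ such that
$$\min\{f(x):\|x-x^*\|=r\}\asymp r^\nu\qquad\text{as } r\to0. \tag{2}$$

**Definition 2.** The function $f$ has the *KL property with parameter* $q>0$ at $x^*$ if $f(x)\le cS_f(x)^q$ for all $x\in\mathbf C$ near $x^*$.

We also need a consequence of Bézout's theorem [14]. Suppose that a polynomial map $G:\mathbb C^n\to\mathbb C^n$ has finitely many zeros, and let $d$ be the product of the degrees of its components. The local algebra at a zero $\xi^*$ has dimension at most $d$, so the $d$th power of its maximal ideal vanishes. Hence
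$$\|\xi-\xi^*\|^{d}\le c\|G(\xi)\|\qquad\text{near }\xi^*. \tag{3}$$

## III. MODIFIED PROJECTED GAUSS-NEWTON METHOD NEAR A SOLUTION

The MPG-N iterate $x_{k+1}$ minimizes over $y\in\mathbf C$ the model
$$\Psi_k(y)=\|F(x_k)+\nabla F(x_k)(y-x_k)\|+\tfrac{M_k}{2}\|y-x_k\|^2.$$
The parameter $M_k\in[L_0,\bar M]$ is chosen so that $f(x_{k+1})+\frac\delta2\|x_{k+1}-x_k\|^2\le\Psi_k(x_{k+1})$, where $L_0,\bar M,\delta>0$ are fixed. Let $L_F$ be the Lipschitz constant of $\nabla F$ on $\mathbf C$, and let $\mu=\bar M+L_F$. Then
$$f(x_{k+1})+\tfrac\delta2\|x_{k+1}-x_k\|^2\le f(y)+\tfrac\mu2\|y-x_k\|^2\qquad\forall y\in\mathbf C. \tag{4}$$
Taking $y=x_k$, summing and using the Cauchy-Schwarz inequality gives
$$\|x_k-x_0\|^2\le 2kf(x_0)/\delta. \tag{5}$$
The arguments in this section are standard, and we include them for completeness.

### A. Growth order and KL parameter

Versions of the next lemma appear in [3] and [15].

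**Lemma 1.** *Under Assumption 1, the KL property holds at $x^*$ with parameter $q$ if and only if $q(\nu-1)\le\nu$.*

*Proof.* We first show that $2\|x-x^*\|S_f(x)\ge f(x)$ near $x^*$. Otherwise this inequality fails for $t>0$ on an analytic arc $x(t)\in\mathbf C$ with $x(0)=x^*$. On this arc, $f\sim at^m$ and $\|x-x^*\|\sim a't^l$ with $m\ge l$. For $t>0$, normal vectors to $\mathbf C$ at $x(t)$ are orthogonal to $x'(t)$, so $|\frac{d}{dt}f|\le S_f\|x'\|$. Thus $\|x-x^*\|S_f/f\ge m/l-o(1)$, a contradiction. Together with (2), the inequality gives $S_f\ge cf^{1-1/\nu}$, which proves sufficiency.

Conversely, let $x$ attain the minimum in (2). Ekeland's principle gives $y\in\mathbf C$ with $\|y-x\|\le r/2$ and $S_f(y)=\mathcal O(r^{\nu-1})$. Since $f(y)\ge cr^\nu$, the KL property forces $q(\nu-1)\le\nu$. ∎

### B. Exact rates under KL

The first statement below is classical for sharp minima [16]. The upper bound on $f(x_k)$ in the second is the rate of [1].

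**Theorem 1.** *Under Assumption 1, $x^*$ has a neighborhood $U$ in $\mathbf C$ with the following properties.*

1. *If $\nu=1$, MPG-N converges quadratically to $x^*$ from every $x_0\in U$.*
2. *If $\nu>2$, then for any admissible rule for choosing $M_k$,*
$$\sup_{x_0\in U}f(x_k)\asymp k^{-\frac{\nu}{\nu-2}},\qquad \sup_{x_0\in U}\|x_k-x^*\|\asymp k^{-\frac1{\nu-2}}.$$

*Proof.* Let $U=\{x:\|x-x^*\|\le r_0,\ f(x)\le\epsilon\}$, with $r_0$ small and then $\epsilon$ small. By (4), a step from $U$ does not increase $f$ and has length at most $\sqrt{2\epsilon/\delta}$. By (2), it ends in $U$. If $\nu=1$, then (4) with $y=x^*$ gives $\|x_{k+1}-x^*\|\le c\|x_k-x^*\|^2$.

Now let $\nu>2$, $q=\nu/(\nu-1)$, $f_k=f(x_k)$ and $\Delta_k=f_k-f_{k+1}$. Let $y$ minimize $f+\mu\|\cdot-x_k\|^2$. By (4),
$$f_{k+1}\le f(y)+\tfrac\mu2\|y-x_k\|^2\le f_k-\tfrac\mu2\|y-x_k\|^2.$$
Hence $S_f(y)\le2\mu\|y-x_k\|\le c\Delta_k^{1/2}$, and Lemma 1 gives $f_k\le f(y)+2\Delta_k\le c\Delta_k^{q/2}$. With $\gamma=1-2/\nu$, we obtain
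$$f_{k+1}^{-\gamma}-f_k^{-\gamma}\ge\gamma\Delta_kf_k^{-1-\gamma}\ge c$$
as long as $f_{k+1}>0$. Summation and (2) yield both upper bounds.

For the lower bounds, let $x_0$ attain the minimum in (2) with $r=(\kappa k)^{-1/(\nu-2)}$. If the constant $\kappa$ is large, (5) gives $\|x_k-x_0\|\le r/2$. Therefore $\|x_k-x^*\|\ge r/2$ and $f(x_k)\ge cr^\nu$. ∎

## IV. POWER FLOW ANALYSIS

A *radial network* is a tree on $N\ge2$ buses, rooted at the substation $0$. Each bus $i\ne0$ is joined to its parent $i^-$ by a line of impedance $z_i$, with $\operatorname{Re}z_i>0$ and $\operatorname{Im}z_i\ge0$. The subtree rooted at $i$ is $T_i$. Each bus may carry a passive shunt, which consumes $\eta_i|v_i|^2$ with $\operatorname{Re}\eta_i\ge0$.

Put $w_i=|v_i|^2$ and $W_i=v_i\bar v_{i^-}$, and let $\ell_i$ be the squared magnitude of the current in line $i$. The powers entering and leaving this line are
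$$S_i^+=(w_{i^-}-\bar W_i)/\bar z_i,\qquad S_i=(W_i-w_i)/\bar z_i. \tag{6}$$
They satisfy $S_i^+=S_i+z_i\ell_i$ and the branch flow equations [17]:
$$w_{i^-}=w_i+2\operatorname{Re}(\bar z_iS_i)+|z_i|^2\ell_i,\qquad w_i\ell_i=|S_i|^2. \tag{7}$$
With $S_0=0$, the residual in (1) is
$$F_i=\eta_iw_i+\sum_{k:\,k^-=i}(S_k+z_k\ell_k)-S_i-s_i. \tag{8}$$
Summing real parts, we see that every solution satisfies the loss identity
$$\sum_i w_i\operatorname{Re}\eta_i+\sum_{i\ne0}\ell_i\operatorname{Re}z_i=\sum_i\operatorname{Re}s_i. \tag{9}$$

The box $\mathbf C$ is given by $0<u_{\min,i}\le u_i\le u_{\max,i}$ and $\theta_i\in[-\pi,\pi]$. Since $F$ is invariant under a common rotation of the voltages, we fix $\theta_0=0$. Then $x$ is locally a smooth function of $(w,W)$, and hence of $(w,S)$. We call the network *regulated* if $u_{\min,0}=u_{\max,0}$.

**Assumption 2.** The point $x^*\in\mathbf C$ satisfies $F(x^*)=0$, and the losses $\sum_i\operatorname{Re}s_i$ are positive.

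Given a path from the root to a leaf, its *branch points* are its buses with at least two children. Its *laterals* are the subtrees $T_k$, where $k$ is a child of a branch point and does not lie on the path.

### A. Upper bounds

Write $P_i=\operatorname{Re}S_i$ and $Q_i=\operatorname{Im}S_i$. For $i\ne0$, take the equations (7) and the real and imaginary parts of $F_i=0$. These are $4N-4$ real polynomial equations in the $4N-3$ unknowns $\xi=(w,P,Q,\ell)$. Of them, $N-1$ are quadratic and the rest are linear. We add one of the linear equations
$$\text{(A)}\quad w_0=w_0^*,\qquad\qquad\text{(B)}\quad\operatorname{Re}F_0=0,$$
and then allow $\xi$ to be complex. We need finiteness for all admissible data, since the degenerate cases are not generic.

**Lemma 2.** *The system with (A) has finitely many complex solutions. If $\sum_i\operatorname{Re}s_i>0$, so does the system with (B).*

*Proof.* Consider first a solution of the $4N-4$ equations with $s=0$. We claim that, for each $i\ne0$, the unknowns indexed by $T_i$ are real multiples of $w_{i^-}$, with nonnegative factors for $w$, $P$ and $\ell$.

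Suppose this holds for the children of $i$. By (8), $P_i=w_i\operatorname{Re}\sigma$ and $Q_i=w_i\operatorname{Im}\sigma$ for some $\sigma\in\mathbb C$ with $\operatorname{Re}\sigma\ge0$. If $w_i=0$, all these unknowns vanish except possibly $\ell_i=w_{i^-}/|z_i|^2$. If $w_i\ne0$, then (7) gives
$$\ell_i=|\sigma|^2w_i,\qquad w_{i^-}=|1+\bar z_i\sigma|^2w_i.$$
The last factor is positive because $\operatorname{Re}(1/\bar z_i+\sigma)>0$. The claim follows by induction.

An infinite complex algebraic set is unbounded. So suppose that there is a sequence of solutions with $\|\xi\|\to\infty$ and $\xi/\|\xi\|\to\hat\xi$. Then $\hat\xi\ne0$ solves the homogeneous system, and the claim gives $\hat w_0\ne0$. This is impossible in case (A).

In case (B), the claim and the homogeneous form of (9) give $\hat\ell=0$. Since $\hat P$ and $\hat Q$ are real multiples of $\hat w_0$, equations (7) yield $\hat P=\hat Q=0$ and $\hat w_i=\hat w_0$ for all $i$. Then (8) forces $\eta_i=0$ for $i\ne0$, and $\operatorname{Re}\eta_0=0$. Along the sequence we therefore have
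$$\|P\|+\|Q\|=\mathcal O(1+\|\ell\|),\qquad |w_i|\asymp\|\xi\|,\qquad\|\ell\|=o(\|\xi\|).$$
The quadratic equations give $\|\xi\|\|\ell\|=\mathcal O(1+\|\ell\|^2)$, so $\ell\to0$. By (9), $\sum_i\operatorname{Re}s_i=0$, a contradiction. ∎

**Theorem 2.** *Under Assumption 2, the following hold.*

1. *The solution $x^*$ is isolated, and $\nu\le2^{N-1}$.*
2. *Suppose that the network is regulated. Take a path from the root to a leaf with $b$ branch points, and let $n_h$ be the number of buses in the largest lateral at the $h$th branch point. Then $\nu\le2^{n_1+\dots+n_b}$.*

*Proof.* When $\xi$ comes from a voltage vector, equations (7) hold identically. Lemma 2 with (B) and inequality (3) thus give $\|x-x^*\|^{2^{N-1}}\le c\|F(x)\|$ near $x^*$. This proves the first statement.

For the second, let $x\in\mathbf C$ be near $x^*$ and put $\epsilon=\|F(x)\|$. We move down the path. Suppose that at bus $i$ the pair $(w_i,S_i)$ is within $\mathcal O(\epsilon^\gamma)$ of its value at $x^*$, where $\gamma\le1$. At the root this holds with $\gamma=1$.

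Let $n$ be the size of the largest lateral at $i$, with $n=0$ if there is none. For each lateral $T_k$ at $i$, apply Lemma 2 with (A) and inequality (3) to the network $\{i\}\cup T_k$ rooted at $i$. All unknowns of that lateral are then within $\mathcal O(\epsilon^{\gamma/2^n})$ of their values at $x^*$. By (8), the same bound holds for $S_m^+$, where $m$ is the next bus on the path. It also holds for $\ell_m=|S_m^+|^2/w_i$, for $S_m=S_m^+-z_m\ell_m$ and, by (7), for $w_m$. Induction completes the proof. ∎

### B. Doubling at a branch point

The lower bounds rest on three identities. For $\operatorname{Re}\zeta=\frac12$ and $\omega>0$, put
$$\phi(\omega)=1+\zeta(\omega-1),\qquad J(\omega)=1+|\zeta|^2\frac{(\omega-1)^2}{\omega}.$$
Direct expansion gives
$$|\phi(\omega)|^2=\omega J(\omega),\qquad J(1/\omega)=J(\omega),\qquad \phi(\omega)+\phi(1/\omega)=2+\frac{J(\omega)-1}{\bar\zeta}. \tag{10}$$
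Physically, $\omega$ and $1/\omega$ are the high-voltage and low-voltage states of a loaded line. The last identity says that two matched lines in opposite states together draw a power that is exactly affine in the squared voltage of their common bus. This property allows the construction to be repeated.

**Definition 3.** A *motion of order $m$ and slope $\lambda\in\mathbb C$* at bus $i$ is an analytic curve $v(t)$ of nonzero voltages on $T_i$, defined near $t=0$, such that:

- the injections at the buses of $T_i\setminus\{i\}$ are constant;
- $w_k'(0)\ne0$ for some $k\in T_i$;
- $w_i(t)=w_i(0)+\mathcal O(t^m)$;
- $\sum_{k:\,k^-=i}S_k^+(t)-\lambda w_i(t)$ is constant.

These properties are preserved if all voltages are multiplied by a nonzero constant or rotated by a common angle depending analytically on $t$. At a leaf, $v(t)=\sqrt{1+t}$ is a motion of order $1$ and slope $0$.

**Lemma 3.** *Let bus $i$ have exactly two children: a bus $k$ with a motion of order $m$ and slope $\lambda$, and a leaf $l$. Put $\alpha_k=1+\bar z_k(\lambda+\eta_k)$ and $\alpha_l=1+\bar z_l\eta_l$, and suppose that*
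$$\alpha_k\bar z_k=\alpha_l\bar z_l=:A\ne0. \tag{11}$$
*Then, for each $\zeta$ with $\operatorname{Re}\zeta=\frac12$, there is a motion at $i$ of order $2m$ and slope $1/\bar z_k+1/\bar z_l-1/A$. It satisfies $v_i(0)=1$, $v_k(0)=\bar\zeta/\bar\alpha_k$ and $v_l(0)=\bar\zeta/\bar\alpha_l$.*

*Proof.* Scale the given motion so that $w_k(t)=|\zeta/\alpha_k|^2\omega(t)$ with $\omega(0)=1$. Define
$$v_i=\sqrt{J(\omega)},\qquad v_k=\frac{\bar\zeta\,\phi(\omega)}{\bar\alpha_kv_i},\qquad v_l=\frac{\bar\zeta\,\phi(1/\omega)}{\bar\alpha_lv_i}.$$
By (10), this $v_k$ has the prescribed magnitude, so we can rotate the motion on $T_k$ to agree with it. Also, $w_l=|\zeta/\alpha_l|^2/\omega$.

By (6) and (8), the injection at $k$ equals $(\alpha_kw_k-W_k)/\bar z_k$ plus a constant. Both $\alpha_kw_k$ and $W_k=\bar\zeta\phi(\omega)/\bar\alpha_k$ are affine in $\omega$ with coefficient $|\zeta|^2/\bar\alpha_k$. Hence this injection is constant. The same argument applies at $l$, with $1/\omega$ in place of $\omega$.

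Next, $w_i=J(\omega)=1+\mathcal O(t^{2m})$. Finally, (6), (10) and (11) give
$$S_k^++S_l^+=\Big(\frac1{\bar z_k}+\frac1{\bar z_l}\Big)w_i-\frac\zeta A\Big(2+\frac{w_i-1}{\zeta}\Big),$$
which has the stated slope. ∎

The *comb with $b$ teeth* has buses $1,\dots,b+1$ and $1',\dots,b'$. The children of $i+1$ are $i$ and $i'$, and bus $b+1$ plays the role of the root $0$.

**Theorem 3.** *Fix a rooted tree, a path from the root to a leaf with $b\ge1$ branch points, and any line impedances. There are passive shunts, injections and a solution $x^*$ with positive losses such that $\nu\ge2^b$. This holds for every box containing $x^*$ whose magnitude bounds are inactive away from the root.*

*In particular, if the network is regulated and all laterals are single buses, the maximum of $\nu$ over shunts, solutions and boxes is exactly $2^b$. The worst KL parameter is then $q=1+1/(2^b-1)$.*

*Proof.* Suppose first that the tree is a comb. We apply Lemma 3 at the buses $2,\dots,b+1$ in turn. At each step we take $A=\tau\bar z_k\bar z_l$ with $\tau>0$, so that (11) becomes
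$$\eta_k=\tau\frac{\bar z_l}{\bar z_k}-\frac1{\bar z_k}-\lambda,\qquad \eta_l=\tau\frac{\bar z_k}{\bar z_l}-\frac1{\bar z_l}.$$
Both impedances have arguments in $[0,\pi/2)$, so these shunts are passive for large $\tau$. We choose $\zeta\ne\alpha_l$, so that line $l$ carries current and the losses are positive. The result is a motion of order $2^b$ at the root.

In a general tree, form a comb from the end of the path, the branch points, and one child off the path at each branch point. Lines in series between consecutive comb buses are replaced by their total impedance. The remaining buses get no shunts, and their voltages are defined as follows.

- A bus inside a series connection gets the voltage that makes the current the same on both sides. At $t=0$ this voltage vanishes for at most one value of the corresponding $\zeta$, which we avoid.
- A bus above the branch point nearest the root gets the voltage of that branch point.
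- Every other bus gets the voltage of its parent.

These buses have zero injection, and the injections of the comb are unchanged.

Now divide all voltages by $v_0(t)$. This multiplies the injections by $1+\mathcal O(t^{2^b})$ and makes the root voltage equal to $1$. Let $x(t)$ be the resulting curve, let $x^*=x(0)$, and let $s$ be the injection vector at $x^*$. The curve lies in $\mathbf C$ for small $t\ge0$; if an angle of $x^*$ equals $\pm\pi$, we choose its sign accordingly. Since
$$\|x(t)-x^*\|\asymp t,\qquad\|F(x(t))\|=\mathcal O(t^{2^b}),$$
we have $\nu\ge2^b$. The last statements follow from Theorem 2 and Lemma 1. ∎

The curve keeps the root voltage fixed. Hence the lower bound also applies to the classical slack bus formulation, in which the equation $F_0=0$ is dropped.

The degenerate solution can even be the flat profile $v\equiv1$. On a comb with identical impedances $z$, where $\operatorname{Im}z>0$, take $A=\zeta\bar z$ at every step. Then $\alpha_k=\alpha_l=\zeta$, and all voltages equal $1$ at $t=0$. The slopes stay bounded as $\operatorname{Im}\zeta\to-\infty$, while $\operatorname{Re}(\zeta/\bar z)\to+\infty$, so the shunts are eventually passive and dissipate power.

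### C. Exact order without shunts

The shunts above may be large. We now remove them, keep the magnitudes in a prescribed band, and compute the order exactly in the unregulated formulation of [1].

**Theorem 4.** *Let $b\ge1$ and $\alpha>1$. There is a comb with $b$ teeth, no shunts and any prescribed common R/X ratio, with a solution $x^*$ whose magnitudes lie in $[1,\alpha]$ and for which the following hold.*

1. *If all magnitude bounds are inactive, then $\nu=2^{b+1}-1$.*
2. *If the network is regulated and the other magnitude bounds are inactive, then $\nu=2^b$.*

*Proof.* Fix an impedance $z$ with the prescribed ratio. Put $\alpha_1=1$ and $\alpha_i=\alpha$ for $i\ge2$, and take
$$z_i=(\alpha-1)^{i-1}z,\qquad z_{i'}=\alpha_iz_i.$$
By induction, (11) holds at bus $i+1$ with $A=\bar z_{i'}$, and the resulting slope is $1/\bar z_i$. Choose $\zeta_i$ with $\operatorname{Re}\zeta_i=\frac12$ and $|\zeta_i|=\alpha_i$. At the initial point $x^*$ of the motion,
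$$w_i^*=1,\qquad w_{i'}^*=\alpha_i^2,\qquad W_i^*=\bar\zeta_i/\alpha_i,\qquad W_{i'}^*=\bar\zeta_i.$$
Alternating the signs of $\operatorname{Im}\zeta_i$ keeps all angles in $(-\pi,\pi)$. The second statement follows as in Theorem 3. We prove the first in three steps.

*Step 1: real equations.* After multiplying $F$ by $\bar z$, we may assume $z=1$. Then $\operatorname{Im}S_k=\operatorname{Im}S_k^+=\operatorname{Im}W_k/z_k$. Since the network is a tree,
$$\|\operatorname{Im}F\|\asymp\|\operatorname{Im}(W-W^*)\|.$$
As $\operatorname{Re}W_k^*\ne0$ for all $k$, the functions $(w,\operatorname{Im}W)$ are local coordinates. On the manifold $\operatorname{Im}W=\operatorname{Im}W^*$, define real functions $\tau_k,e_k$ for $k\in\{i,i'\}$, and $D_i$, by
$$W_k=W_k^*(1+\zeta_i\tau_k),\qquad w_k=w_k^*(1+\tau_k+e_k),\qquad D_i=\alpha_i^2(\tau_i+\tau_{i'})-(w_{i+1}-1).$$
Substitution in (6) and (8) gives
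$$F_{i'}=\frac{\alpha_ie_{i'}}{z_i},\qquad F_i=\frac{\alpha_ie_i}{z_i}-\frac{D_{i-1}}{z_{(i-1)'}},\qquad F_{b+1}=\frac{w_{b+1}-1}{z_b}-\frac{D_b}{z_{b'}}, \tag{12}$$
where $1\le i\le b$ and the term with $D_0$ is absent. The relation $|W_k|^2=w_kw_{i+1}$ becomes
$$\alpha_i^2\tau_k^2-(1+\tau_k)(w_{i+1}-1)=e_kw_{i+1},\qquad k\in\{i,i'\}. \tag{13}$$
Subtracting its two instances, we get
$$(\tau_i-\tau_{i'})D_i=(e_i-e_{i'})w_{i+1}. \tag{14}$$

*Step 2: reduction to a curve.* Put $t=w_1-1$. Consider a tangent vector to the manifold at $x^*$ on which $dt=0$ and $dF_k=0$ for all $k\ne1$. By (12), $de_{i'}=0$. By (13), $dw_{i+1}=de_i=0$ for $1\le i\le b$, and hence $d\tau_i=0$. Then (12) gives $dD_i=0$, so $d\tau_{i'}=dw_{i'}=0$. Thus the tangent vector is zero.

It follows that $t$, $\operatorname{Im}(W-W^*)$ and $(\operatorname{Re}F_k)_{k\ne1}$ are local coordinates at $x^*$. Let $\Gamma$ be the curve on which all of them except $t$ vanish. Then
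$$\|F\|\asymp\|\operatorname{Im}(W-W^*)\|+\sum_{k\ne1}|\operatorname{Re}F_k|+|F_1(\Gamma(t))|.$$
Therefore $\nu$ is the order of vanishing of $F_1$ along $\Gamma$.

*Step 3: orders along $\Gamma$.* On $\Gamma$ we have $e_{i'}=0$, so (12) and (13) give
$$|w_{i+1}-1|\asymp\tau_{i'}^2,\qquad |D_b|\asymp|w_{b+1}-1|,\qquad |D_{i-1}|\asymp|e_i|\quad(i\ge2).$$
We show by downward induction that $D_i=\mathcal O(\tau_{i'}^2)$. This holds for $i=b$. If it holds for $i$, the definition of $D_i$ gives $\tau_i=-\tau_{i'}+\mathcal O(\tau_{i'}^2)$, and (14) gives $e_i=\mathcal O(|\tau_{i'}|^3)$. Hence
$$|w_i-1|\asymp|\tau_{i'}|\asymp|\tau_i-\tau_{i'}|.$$
For $i\ge2$, it follows that $D_{i-1}=\mathcal O(|w_i-1|^3)=\mathcal O(\tau_{(i-1)'}^2)$, as required.

Consequently $|w_{i+1}-1|\asymp|w_i-1|^2$, so $|w_i-1|\asymp|t|^{2^{i-1}}$. Repeated use of (14) now yields
$$|F_1|\asymp|e_1|\asymp|D_b|\prod_{i=1}^b|\tau_i-\tau_{i'}|\asymp|t|^{2^b+(2^b-1)}.\qquad∎$$

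For even $N$, attach one unloaded leaf and give it the voltage of its parent along $\Gamma$. Combining Theorems 2 and 4, the supremum $\nu_N$ of the growth order over radial networks with $N\ge3$ buses, under Assumption 2, satisfies
$$2^{\lceil N/2\rceil}-1\le\nu_N\le2^{N-1}. \tag{15}$$

### D. Feeders that only supply loads

The preceding solutions are exceptional: they require the matching condition (11), and in Theorem 4 the angle across each line is at least $60^\circ$. The usual operating point of a loaded feeder behaves differently. Our proof uses monotonicity and a reduced Jacobian, in the spirit of [18], [19]. The idea that prescribing the losses can remove the singularity at voltage collapse is used in continuation methods [20].

**Theorem 5.** *Let Assumption 2 hold. Suppose that there are no shunts, the root has one child, and $\operatorname{Re}s_i\le0$ and $\operatorname{Im}s_i\le0$ for all $i\ne0$. Suppose also that $x^*$ has the least losses among all voltage vectors with the same root voltage and the same injections away from the root. Then $\nabla F(x^*)$ is injective. Hence $\nu=1$, and MPG-N converges locally at a quadratic rate.*

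*Proof.* For fixed $w_0$, the equations $F_i=0$ with $i\ne0$ and the first equations in (7) express $S_i$ and $w_i$ as affine functions of $\ell$. On $0\le\ell\le\ell^*$, the functions $P_i$ and $Q_i$ are nonnegative and nondecreasing. For $i\ne0$, every partial derivative of $w_i$ is negative, because the losses of every line pass through the line leaving the root. Thus the map $H_i(\ell)=|S_i|^2/w_i$ is nondecreasing on this set, and $H(\ell^*)=\ell^*$.

Let $K=\{i:\ell_i^*>0\}$, which is nonempty. The rows of $\nabla H(\ell^*)$ outside $K$ vanish, and its $K\times K$ block $B$ has positive entries. Let $\rho$ be the Perron root of $B$, and let $a>0$ be a Perron vector, extended by zero outside $K$.

Suppose that $\rho>1$. For small $\epsilon>0$, the vector $\ell'=\ell^*-\epsilon a$ satisfies $0\le H(\ell')\le\ell'$. This follows by differentiation on $K$ and by monotonicity outside $K$. The iterates of $H$ from $\ell'$ decrease to a fixed point. On a tree, this fixed point defines voltages through $W_i=w_i+\bar z_iS_i$, and their losses are smaller than those of $x^*$. This contradiction shows that $\rho\le1$.

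Now take a vector in the kernel of $\nabla F(x^*)$, and denote the induced variations by dots. Then $\dot\ell$ vanishes outside $K$. On $K$, by (7) and (9),
$$(I-B)\dot\ell=-\dot w_0\,g,\qquad\sum_i\dot\ell_i\operatorname{Re}z_i=0,$$
where $g_i=\ell_i^*/w_i^*>0$. If $\rho<1$, then $(I-B)^{-1}g>0$, so $\dot w_0=0$ and $\dot\ell=0$. If $\rho=1$, multiplication by a left Perron vector gives $\dot w_0=0$. Then $\dot\ell$ is a multiple of $a$, and the second equation gives $\dot\ell=0$. In both cases $\dot S=0$ and $\dot w=0$, so the kernel is trivial. ∎

The case $\rho=1$ is the point of voltage collapse, where the Jacobian used by the Newton-Raphson method is singular.

### E. Numerical example

Take the regulated comb of Theorem 4 with $b=6$, $\alpha=1.1$ and $|z|=1$. It has 13 buses. Let the magnitude bounds away from the root be $[0.9,1.2]$.

The solution is unique. Indeed, every solution satisfies $\operatorname{Im}W=\operatorname{Im}W^*$, so (12) and (13) apply to it. If $w_{i+1}=1$ and $D_i=0$, they force $\tau_{i'}=\tau_i=e_i=0$. Hence $w_i=1$ and, for $i\ge2$, $D_{i-1}=0$. The induction starts at $i=b$.

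Along the motion of Lemma 3, $w_{i+1}-1=\alpha_i^2(w_i-1)^2/w_i$. Starting from $w_1=1.1$, this gives:

| $i$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| $w_i-1$ | $9.1\cdot10^{-3}$ | $9.9\cdot10^{-5}$ | $1.2\cdot10^{-8}$ | $1.7\cdot10^{-16}$ | $3.5\cdot10^{-32}$ | $1.5\cdot10^{-63}$ |

Let $x_0\in\mathbf C$ be this point after division by the root voltage. Since $1/|z_6|=10^5$ and $\|s\|<5\cdot10^5$,
$$\|F(x_0)\|\le(w_7-1)(10^5+\|s\|)<10^{-56}.$$
Yet the voltage magnitude at bus 1 is wrong by more than $4.8\%$. By (5), MPG-N with $\delta=1$ started at $x_0$ still has an error above $4\%$ at this bus after $10^{50}$ iterations.

## V. CONCLUSION

We have shown that the growth order of the power flow residual can double at every branch point of a radial network. The worst order is exactly $2^b$ for regulated feeders with one-bus laterals, and it is $2^{\Theta(N)}$ over all radial networks. The worst-case voltage error of MPG-N therefore decreases as $k^{-2^{-\Theta(N)}}$, and no local residual rate $\mathcal O(k^{-1-\epsilon})$ with fixed $\epsilon>0$ holds uniformly in the starting point on every radial network. At the high-voltage solution of a feeder that only supplies loads, convergence is quadratic even at voltage collapse. We have not determined the base of the exponential in (15), which lies between $\sqrt2$ and $2$.
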